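\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\begin{document}

\title{\bfseries A two-thirds threshold for the control of opinion dynamics by one noisy agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random noise applied to a single individual is known to bring a Hegselmann-Krause system on $[0,1]$ to quasi-consensus, provided that the noise strength does not exceed the confidence threshold $\epsilon$. In this paper, we determine how much of this range survives when quasi-consensus is required in a time polynomial in the number $n$ of agents. We fix $\epsilon<3/10$ and consider independent, identically distributed, zero-mean noise with a bounded density. If the strength is at most $2\epsilon/3$, the expected time from every initial state is bounded by a polynomial in $n$, whose degree depends on $\epsilon$. Under every larger bound on the strength, we construct a symmetric noise with which the controlled agent keeps three opinion clusters apart for an expected time $e^{\Theta(n)}$. For this class of noises, the critical strength for a polynomial-time guarantee is therefore exactly $2\epsilon/3$. The slowdown also depends on the shape of the noise, since it never occurs for a symmetric unimodal density of strength less than $\epsilon$.
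\end{abstract}

\section{Introduction}
How to lead a divided population to agreement is a basic question in opinion dynamics. In the Hegselmann-Krause (HK) model \cite{HK,Krause}, every agent repeatedly averages the opinions within a confidence threshold $\epsilon$ of its own. On the line, $n$ such agents come to rest in $O(n^3)$ steps \cite{BBCN}, often in several clusters. An intervention meant to unite a large population has to work with little information and through few individuals. It also has to take effect in a time that grows moderately with the population.

Noise injection meets the first two demands. Su, Chen and Hong \cite{SCH} proved that noise of strength at most $\epsilon/2$, acting on all agents, leads to a quasi-consensus, in which all opinions stay within $\epsilon$ of each other. Su, Chen and Yu \cite{SCY} showed that very weak noise on one agent unites a system that has already fragmented. Su, Chen, Yu and Chen \cite{source} then treated arbitrary initial states in $[0,1]^n$ and arbitrary sets of controlled agents. By their Theorem 3.1, one agent with nondegenerate, independent and identically distributed (i.i.d.) zero-mean noise of strength at most $\epsilon$ almost surely (a.s.) produces a quasi-consensus in finite time. They identify $\epsilon$ as the critical strength for a single agent.

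Less is known about the third demand. On the whole real line, the time in \cite{SCY} has infinite mean for unbiased uniform noise, and its mean is bounded explicitly for biased noise. When all agents are noisy and the opinion space is bounded, the time has an exponential tail \cite{CSDH}, and it has finite mean in every dimension \cite{SJYC}. Metastable clustered states have been observed in simulations of other noisy bounded confidence models \cite{CTS}. These results do not decide whether the finite time in \cite{source} can be improved to a polynomial time.

In this paper, we show that for one controlled agent this improvement is possible up to the strength $2\epsilon/3$, and in general no further. The positive part holds for all initial states and all i.i.d.\ zero-mean noises with a bounded density, with $\epsilon$ and the noise law fixed as $n$ grows. The negative part holds for $\epsilon<3/10$. It is given by three clusters of relative sizes $2:1:2$, which the noisy agent visits constantly and yet holds apart for an exponentially long time. For noises with a bounded density and strength below $\epsilon$, we also prove that the expected time is never worse than exponential, and that it is polynomial if the density is symmetric and unimodal.

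The constant has a simple origin. Let the noise strength be $\delta$, and let the local average of the noisy agent lie slightly more than $\epsilon-\delta$ above the lowest cluster. That cluster misses an upward jump of size $\delta$. It does notice a downward jump, which lands about $2\delta-\epsilon$ below it and pulls it away from the others. On the other hand, when the agent returns from a cluster more than $\epsilon$ away, it lands at least $\epsilon-\delta$ above the lowest cluster and pulls it back. The two amounts are equal at $\delta=2\epsilon/3$.

Several of our tools come from earlier work. Following the lowest cluster and counting mergers is the method used for the noise-free model in \cite{BBCN}. Prescribing the noise for a few steps, as if it were a control, is the technique of \cite{Chen} used in \cite{source}. The lower bound ends with an exponential drift estimate in the manner of Hajek \cite{Hajek}. The new ingredients are the three-cluster configuration and a potential function that makes the above balance rigorous for arbitrary states.

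The paper is organized as follows. Section \ref{model} gives the model, and Section \ref{results} states and proves the results. Section \ref{example} illustrates them with concrete parameters, and Section \ref{conclusions} concludes. One technical lemma is proved in the Appendix.

\section{Definitions and model}\label{model}
We use the model of \cite{source} with one controlled agent. Let $\cV=\{1,\ldots,n\}$ with $n\ge2$, let $\epsilon\in(0,1]$, and let $x_i(t)\in[0,1]$ be the opinion of agent $i$ at time $t$. Its neighbor set and its local average are
\begin{equation}\label{average}
\cN_i(t)=\{j\in\cV:|x_j(t)-x_i(t)|\le\epsilon\},\qquad
\widetilde x_i(t)=\frac1{|\cN_i(t)|}\sum_{j\in\cN_i(t)}x_j(t).
\end{equation}
Agent $n$ is called \emph{noisy} and the others \emph{passive}. The opinions evolve by
\begin{equation}\label{update}
x_i(t+1)=\widetilde x_i(t)\quad(i<n),\qquad
x_n(t+1)=\Pi\big(\widetilde x_n(t)+\xi(t+1)\big),
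\end{equation}
where $\Pi$ truncates a number to the opinion interval and $\xi(1),\xi(2),\ldots$ are independent copies of a random variable $\xi$.

\begin{defn}
The \emph{quasi-consensus time} and its worst-case mean are
\[
T=\inf\Big\{t:\max_{i,j}|x_i(t')-x_j(t')|\le\epsilon\text{ for all }t'\ge t\Big\},\qquad
\cT_n=\sup_{x(0)}E\,T.
\]
\end{defn}

\begin{defn}
The noise is \emph{admissible with strength $\delta$} if $E\xi=0$, $|\xi|\le\delta$, and $\xi$ has a bounded density.
\end{defn}

A \emph{cluster} is a maximal set of passive agents with a common opinion. Clusters never split, and a \emph{merger} is a step in which their number decreases. A cluster is \emph{active} in a step if it has a neighbor, passive or noisy, outside itself. We write $I$ for an indicator, $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\epsilon$ and on the law of $\xi$, but not on $n$ or on the state.

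\section{Main Results}\label{results}
We first state the threshold, and then derive it from a general sufficient condition and an explicit construction.

\begin{thm}\label{main}
Fix $\epsilon\in(0,1]$.\\
(i) If the noise is admissible with strength $\delta\le2\epsilon/3$, then
\[
\cT_n\le Cn^{9\lceil1/\epsilon\rceil+1}.
\]
The same holds for admissible noise with any strength $\delta<\epsilon$ whose density is even and nonincreasing on $[0,\infty)$.\\
(ii) If $2\epsilon/3<\delta<\epsilon$ and $\delta\le1/5$, then there is a symmetric admissible noise with strength $\delta$, not depending on $n$, such that for all large $n$,
\[
e^{cn}\le\cT_n\le e^{Cn}.
\]
\end{thm}

When $\epsilon<3/10$, conclusion (ii) applies to all $\delta$ slightly above $2\epsilon/3$, so the constant $2/3$ in conclusion (i) is optimal. The condition $\delta\le1/5$ leaves room for three clusters in $[0,1]$. Both conclusions will follow from Theorems \ref{upper} and \ref{lower}.

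\emph{In the rest of this section and in the Appendix, all lengths are divided by $\epsilon$.} The confidence threshold is then $1$, and the opinion interval is $[0,L]$ with $L=1/\epsilon$. For $\gamma>0$, define
\[
\phi_\gamma(y)=y\,I_{y\le1}+\gamma\,I_{y>1}.
\]

\begin{thm}\label{upper}
Let $b\in(0,1/3]$, and let the noise be admissible with strength $1-b$. Then $\cT_n\le e^{Cn}$. Suppose moreover that some $\gamma\in(0,b)$ satisfies\\
(A) $3\gamma$ is less than the diameter of the support of $\xi$;\\
(B) $E\phi_\gamma(u+\xi)>0$ for all $u\in[b,1]$.\\
Then $\cT_n\le Cn^{9\lceil L\rceil+1}$.
\end{thm}

The proof needs some notation and several lemmas. Fix $\gamma\in(0,b)$ satisfying (A), which is always possible. Condition (B) is assumed only where we say so. Let $\rho$ bound the density of $\xi$. By (A) and $E\xi=0$, there are $a,p>0$ such that
\begin{equation}\label{ap}
P\{\xi\ge a\}\ge p,\qquad P\{\xi\le-a\}\ge p,\qquad
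\sup_vP\{v\le\xi\le v+3\gamma\}\le1-p.
\end{equation}
Put $\kappa=(b-\gamma)/2$ and $N=\lceil L/a\rceil+3$. Until the end of the proof of Theorem \ref{upper}, $n$ is sufficiently large and the system has \emph{at most} $n$ agents. This covers small systems and will allow us to delete agents.

The first lemma is a quantitative form of the well-known preservation of order \cite{Krause}.

\begin{lem}\label{order}
Let $x_i\le x_j$. If $\cN_i=\cN_j$, then $\widetilde x_i=\widetilde x_j$. Otherwise $\widetilde x_j\ge\widetilde x_i+n^{-2}$.
\end{lem}
\begin{proof}
Order $\cN_i\cup\cN_j$ by opinion and let $\bar x$ be its mean. Since $\cN_i$ is a lower segment and $\cN_j$ an upper segment of it, $\widetilde x_i\le\bar x\le\widetilde x_j$. Every member of $\cN_j\setminus\cN_i$ lies above $x_i+1\ge\widetilde x_i+1/n$. If there is such a member, then $\bar x\ge\widetilde x_i+n^{-2}$. The case $\cN_i\setminus\cN_j\ne\emptyset$ is symmetric.
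\end{proof}

We observe the system just before the noise is added. The \emph{state} at time $t\ge1$ consists of the passive opinions and the number $z=\widetilde x_n(t-1)$. In one step, the noisy agent takes the opinion $y=\Pi(z+\xi)$, and then all agents average, which gives the next state. By Lemma \ref{order} we may restrict attention to states whose clusters are at least $n^{-2}$ apart. The value $z\in[0,L]$ is arbitrary.

\begin{lem}\label{clique}
If there are at least two clusters and all passive agents are neighbors of each other, then a merger occurs within $N-1$ steps with probability at least $p^N$.
\end{lem}
\begin{proof}
The first step is a merger unless there are exactly two clusters and exactly one of them is a neighbor of the noisy agent. By reflection, let it be the upper one, so that $y$ lies above both. After the step, the clusters are at most $2/3$ apart, and the new $z$ lies between the upper cluster and $y$.

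Now prescribe $\xi\le-a$ in the following steps. The noisy agent cannot land more than $1$ below the upper cluster. Hence each step either is a merger, or repeats the pattern just described and decreases $z$ by at least $a$. The latter can happen at most $L/a$ times.
\end{proof}

A state with at least two clusters is called \emph{fragile} if a merger occurs within $N$ steps with probability at least $n^{-3}$, and \emph{robust} otherwise. Fragile states will be easy to count. For robust states we construct a potential.

Let $\ell$ be the opinion of the lowest cluster and $\cB$ the set of passive agents in $[\ell,\ell+1]$. Define
\[
m=|\cB|,\qquad s=\sum_{j\in\cB}(x_j-\ell),\qquad g=\frac sm,\qquad u=z-\ell,
\]
\[
\chi=I_{u\ge1-\kappa},\qquad h=\frac{\gamma}{m+2/\kappa},
\]
and
\begin{equation}\label{W}
W=\ell+\frac g3-\frac{u_-}2+h\chi.
\end{equation}
Then $0\le W\le L+1$. The term $h\chi$ credits the lowest cluster in advance with the pull that it will receive when the noisy agent returns from above.

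Primes denote values in the next state, and $\Delta W=W'-W$. In Lemmas \ref{step}--\ref{drift} and in the Appendix, we fix a robust state and translate the coordinates so that $\ell=0$. By Lemma \ref{clique}, some passive agent lies above $1$. Thus the lower endpoint of the opinion interval is at most $0$ and the upper endpoint exceeds $1$. In particular,
\begin{equation}\label{trunc}
\{y\le1\}=\{u+\xi\le1\},\qquad\text{and }y\ge u+\xi\text{ on this event}.
\end{equation}
Since $1-\kappa-(1-b)=\gamma+\kappa$, we also have
\begin{equation}\label{return}
y\ge\gamma+\kappa\qquad\text{if }\chi=1.
\end{equation}
The difficulty is that agents of $\cB$ outside the lowest cluster may draw the noisy agent back before the credited pull is delivered. We therefore define the event
\[
\cD=\{y>1,\ \chi'=0\}\quad\text{if }g<3h,\qquad\cD=\emptyset\quad\text{if }g\ge3h.
\]

\begin{lem}\label{step}
For every outcome of the noise,
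\begin{align}
\Delta W&\ge\tfrac12(y+u_-)&&\text{if }y<0,\label{below}\\
\Delta W&\ge\tfrac13g+\tfrac12u_-+\tfrac{y}{m+1}-h\chi&&\text{if }0\le y\le1,\label{inside}\\
\Delta W&\ge\tfrac29g+\tfrac12u_-+h(1-\chi-I_{\cD})&&\text{if }y>1.\label{above}
\end{align}
If $g>0$ and the step is not a merger, then $cm^{-3}$ may be added to the right side of (\ref{above}).
\end{lem}
\begin{proof}
Note that $g>0$ implies $m\ge2$. Hence $s/(m+1)\ge2g/3$ and $\gamma g/(m+1)\le g/9$.

Let $y<0$. Then $\chi=0$ by (\ref{return}), and $z'\le\ell'$ by Lemma \ref{order}, so
\begin{equation}\label{half}
W'\ge(\ell'+z')/2.
\end{equation}
If $y\ge-1$, then $\ell'=(s+y)/(m+1)\ge2g/3+y/2$ and $z'\ge y/2$. If $y<-1$, then $\ell'=g$ and $z'=y$. In both cases $W'\ge g/3+y/2$, which gives (\ref{below}).

Let $0\le y\le1$. Then $u'\ge0$, so $W'\ge\ell'\ge2g/3+y/(m+1)$, which gives (\ref{inside}).

Let $y>1$. Then $\ell'=g$ and $u'\ge0$. Consider an agent that has a neighbor above $1$. Its neighbors in $\cB$ form an upper segment of $\cB$, which has at most $m$ members and, if nonempty, has mean at least $g$. Its new opinion is therefore at least
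\begin{equation}\label{newcomer}
g+\frac{1-g}{m+1}.
\end{equation}
This applies to every agent of $\cB'\setminus\cB$, since each agent is its own neighbor. If $m'>m$, it follows that $g'\ge\frac{m'-m}{m'}\cdot\frac{1-g}{m+1}$, and so
\[
h-h'\le\gamma\,\frac{m'-m}{m'(m+1)}\le\gamma g'+\frac g9.
\]
The bound $h-h'\le\gamma g'+g/9$ is trivial if $m'\le m$. As $1/3-\gamma\ge2\kappa$, we obtain
\begin{equation}\label{Wprime}
W'=g+\frac{g'}3+h'\chi'\ge\frac89g+2\kappa g'+h\chi'.
\end{equation}
By the definition of $\cD$ we have $h\chi'\ge h(1-I_{\cD})-g/3$, and (\ref{above}) follows.

Suppose in addition that $g>0$ and there is no merger. The second lowest cluster is a neighbor of all of $\cB$, so it must also have a neighbor above $1$. By (\ref{newcomer}) and $1-g\ge1/m$, it ends at least $1/(m(m+1))$ above $\ell'$. The lowest cluster has fewer than $m$ members. So if the second lowest cluster belongs to $\cB'$, then a fraction at least $1/m$ of $\cB'$ lies at or above it. Then $g'\ge1/(m^2(m+1))$, and (\ref{Wprime}) gives the additional term. If it does not belong to $\cB'$, then $m'<m$, and $\chi'=1$ by Lemma \ref{order}. In this case $W'\ge g+h'\ge g+h+\gamma(m+2/\kappa)^{-2}$, which again gives the additional term.
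\end{proof}

From now on $m_0$ is a sufficiently large constant. The constants $c,C$ in Lemmas \ref{step}--\ref{drift} and \ref{sparse} do not depend on it.

\begin{lem}\label{default}
We have $P(\cD)\le\min\{\rho s,1-p\}+Cn^{-3}$. If $m\ge m_0$, then also
\begin{equation}\label{fine}
P(\cD)\le\frac s{20}+\frac Cm\,I_{u>b}\,P\{y\le1\}.
\end{equation}
\end{lem}
\begin{proof}
We may assume $P(\cD)>0$. Then $g<3h$, so $g<\kappa/2$ and $s<3\gamma<1$. For $y>1$, let $d(y)$ be the number of neighbors of the noisy agent, and let $k(y)$ be the number of those in $\cB$. On $\cD$,
\[
1-\frac{k(y)}{d(y)}<z'<g+1-\kappa<1-\frac\kappa2.
\]
Hence
\begin{equation}\label{kd}
k(y)>\kappa d(y)/2,\qquad\text{and in particular}\quad 1<y\le1+s.
\end{equation}
Thus $s>0$, and therefore $s\ge n^{-2}$.

If $\cD$ occurs with $y$ truncated, then $y$ is the largest opinion, and all new passive opinions lie in $[\ell',z']$, which has length less than $1$. By Lemma \ref{clique} and robustness, this has probability at most $p^{-N}n^{-3}\le s/40$. It remains to estimate $\cD_0=\cD\cap\{y=u+\xi\}$. By (\ref{kd}) and (\ref{ap}), $P(\cD_0)\le\min\{\rho s,1-p\}$, which proves the first claim.

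For (\ref{fine}), put $d_0=\lceil80\rho/\kappa\rceil$. Suppose first that $[v-1,v+1]$ contains more than $d_0$ passive agents for every $v\in(1,2]$. Since
\[
E\big[k(u+\xi)I_{u+\xi>1}\big]=\sum_{j\in\cB}P\{1<u+\xi\le1+x_j\}\le\rho s,
\]
Markov's inequality and (\ref{kd}) give $P(\cD_0)\le2\rho s/(\kappa d_0)\le s/40$.

In the opposite case, Lemma \ref{sparse} in the Appendix gives
\begin{equation}\label{sparsebound}
P(\cD_0)\le P\{1<y\le2,\ y=u+\xi\}\le C/m.
\end{equation}
If $s\ge b$, this is at most $s/40$ for $m\ge m_0$. If $s<b$ and $P(\cD_0)>0$, then (\ref{kd}) and $|\xi|\le1-b$ imply $b<u<2$. On $\{\xi\le-a\}$, either $y\le1$ or the event in the middle of (\ref{sparsebound}) occurs. So $P\{y\le1\}\ge p-C/m\ge p/2$, and (\ref{fine}) follows from (\ref{sparsebound}).
\end{proof}

\begin{lem}\label{push}
(i) If $\chi=0$, then $\Delta W\ge c\min\{1,g+u_-+1/m\}$ with probability at least $p/2$.\\
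(ii) If $\chi=1$ and $g>0$, then $\Delta W\ge c(g+m^{-3})$ with probability at least $p/2$.\\
(iii) If $\chi=1$ and $g=0$, then $\Delta W\ge\frac{\kappa}{m+1}I_{y\le1}$ for every outcome.
\end{lem}
\begin{proof}
(i) Consider the event $\{\xi\ge a\}$. If $y\le1$, then $y+u_-\ge a$ by (\ref{trunc}), and the bound follows from (\ref{below}) or (\ref{inside}). If $y>1$, we use (\ref{above}). When $s\ge p/(4\rho)$, we have $g\ge c/m$, and the first two terms of (\ref{above}) suffice. When $s<p/(4\rho)$, Lemma \ref{default} gives $P(\cD)\le p/2$, and outside $\cD$ the last term equals $h\ge c/m$.

(ii) By Lemma \ref{default} and robustness, with probability at least $p-Cn^{-3}\ge p/2$ neither $\cD$ nor a merger occurs. If $y\le1$, then (\ref{return}) and (\ref{inside}) give $\Delta W\ge g/3+\kappa/(m+1)$. If $y>1$, then Lemma \ref{step} gives $\Delta W\ge2g/9+cm^{-3}$.

(iii) If $y>1$, the noisy agent has no neighbor in $\cB$, so $\chi'=1$. Thus $\cD=\emptyset$, and the claim follows from (\ref{return}), (\ref{inside}) and (\ref{above}).
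\end{proof}

Call a robust state \emph{regular} if $m\ge m_0$, $g\le b/4$ and $u\ge-b/2$.

\begin{lem}\label{drift}
In a regular state, $E\Delta W\ge0$ provided that $\chi=1$ or (B) holds.
\end{lem}
\begin{proof}
We first sharpen (\ref{below}). Let $y<0$. Since $y\ge-1+b/2$, the agents of $\cB$ that are not neighbors of the noisy agent lie above $b/2$. Their number $k$ thus satisfies $k\le2s/b\le m/2$, and
\[
z'\ge\frac y{m+1-k}\ge\frac y{m+1}-\frac{4g}{b(m+1)}.
\]
By (\ref{half}) and $\ell'=(mg+y)/(m+1)$, for $m\ge m_0$ we get
\[
W'\ge\frac y{m+1}+\frac{m-4/b}{2(m+1)}\,g\ge\frac y{m+1}+\frac g3+\frac g{10}.
\]
Put $\gamma_m=(m+1)h$, so that $\gamma_m\le\gamma$ and $\gamma_m\to\gamma$ as $m\to\infty$. Combining the last bound with (\ref{inside}), (\ref{above}) and (\ref{trunc}), we find that for every outcome
\[
(m+1)\Delta W\ge\frac s{10}+u_-+\phi_{\gamma_m}(u+\xi)-\gamma_m\chi-I_{\cD}.
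\]
Let $\Gamma=u_-+E\phi_{\gamma_m}(u+\xi)-\gamma_m\chi$. There are three cases.
\begin{itemize}
\item If $u\le b$, then $\chi=0$ and $u+\xi\le1$, so $\Gamma=u_-+u\ge0$.
\item If $b<u<1-\kappa$, then $\chi=0$, so (B) is assumed. The expectation in (B) is continuous in $u$ because $\xi$ has a density, and hence has a minimum $c_0>0$ on $[b,1]$. So $\Gamma\ge c_0-(\gamma-\gamma_m)\ge c_0/2$ for $m\ge m_0$.
\item If $u\ge1-\kappa$, then $u+\xi\ge\gamma+\kappa$, so $\Gamma\ge\kappa P\{y\le1\}$.
\end{itemize}
In each case $\Gamma\ge cI_{u>b}P\{y\le1\}$. By (\ref{fine}), $s/10+\Gamma-P(\cD)\ge0$ when $m_0$ is large enough.
\end{proof}

\begin{lem}\label{count}
Start from any state with at least two clusters. The expected number of steps in which the lowest cluster is active, up to and including the first merger, is at most $B_n$. Here $B_n=Cn^9$ if (B) holds, and $B_n=e^{Cn}$ in general. By reflection, the same is true of the highest cluster in the general case.
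\end{lem}
\begin{proof}
Let $\lambda\ge1$ be a large constant if (B) holds, and a large constant times $n$ otherwise. We claim that in every robust state
\begin{equation}\label{expdrift}
Ee^{\lambda\Delta W}\ge1+cn^{-6}P\{\text{the lowest cluster is active}\}.
\end{equation}
If $\chi=1$ and $g=0$, this follows from Lemma \ref{push}(iii). In the other states, we use Lemma \ref{push}(i) and (ii) as follows.
\begin{itemize}
\item If the state is not regular, then $\Delta W\ge c_1$ with probability at least $p/2$, where $c_1>0$ depends on $m_0$. So $Ee^{\lambda\Delta W}\ge\frac p2e^{\lambda c_1}\ge2$.
\item If Lemma \ref{drift} applies, then $E\Delta W\ge0$, and $\Delta W\ge cn^{-3}$ with probability at least $p/2$. The inequality $e^v\ge1+v+v_+^2/2$ gives (\ref{expdrift}).
\item Otherwise $\chi=0$ and (B) is not assumed. Then $\Delta W\ge c/n$ with probability at least $p/2$, and the choice of $\lambda$ gives $Ee^{\lambda\Delta W}\ge2$.
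\end{itemize}

Count time from the given state, and let $\tau\le\infty$ be the time at which the first merger is completed. The number $F$ of fragile states before $\tau$ satisfies
\[
n^{-3}EF\le\sum_{t\ge0}P\{t<\tau\le t+N\}\le N.
\]
Let $A$ be the number of steps before $\tau$ that start in a robust state and in which the lowest cluster is active. We have $1\le e^{\lambda W}\le e^{\lambda(L+1)}$. Sum the expected increments of $e^{\lambda W}$ up to time $\min\{t,\tau\}$, use (\ref{expdrift}), and let $t\to\infty$. This gives
\[
cn^{-6}EA\le e^{\lambda(L+1)}(1+EF).
\]
Hence $E(A+F)\le Cn^9e^{\lambda(L+1)}$, as required.
\end{proof}

\noindent{\it Proof of Theorem \ref{upper}.}
Start from a state with clusters $G_1,\ldots,G_K$ in increasing order, where $K\ge2$, and let $\tau$ be as above. Let $A_j$ be the number of steps before $\tau$ in which at least one of $G_1,\ldots,G_j$ is active, with $A_0=0$.

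Let $j\le K-1$. The steps not counted by $A_{j-1}$ form at most $1+A_{j-1}$ runs. Each run starts at a stopping time, namely at the beginning or right after a counted step. At such a time, delete $G_1,\ldots,G_{j-1}$ and drive the remaining system by the same noise. This system has at least two clusters, its lowest cluster is $G_j$, and it agrees with the original one throughout the run. Lemma \ref{count} and the strong Markov property give $EA_j\le EA_{j-1}+B_n(1+EA_{j-1})$. Therefore
\begin{equation}\label{Aj}
1+EA_j\le(1+B_n)^j,\qquad j\le K-1.
\end{equation}

Put $J=\lceil L\rceil$. If $K>J$, then in every step one of $G_1,\ldots,G_J$ is active, since $J$ gaps longer than $1$ do not fit into $[0,L]$. So $\tau=A_J$.

If $K\le J$, we bound the length of a run in which none of $G_1,\ldots,G_{K-1}$ is active. Delete these clusters as before, leaving $G_K$ and the noisy agent. In the original coordinates, the run can continue only while both $y$ and the opinion $q$ of $G_K$ exceed $1$. Indeed, a fresh opinion $y=\Pi(q+\xi)\le1$ lies within $1-b$ of $q$, and we check below that it activates $G_{K-1}$.

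First, the noisy agent becomes a neighbor of $G_K$ in expected time at most $Np^{-N}$. As long as it is not one, it is isolated and $G_K$ is at rest, and $N$ jumps of size at least $a$ toward $G_K$ bring it into contact. From then on $z=q$ and $q'=q+(y-q)/(|G_K|+1)$ in every step. Only in this second stage do we use the condition $y>1$. If $q$ is more than $1$ above $G_{K-1}$, then $y\ge q-1$ lies above $G_{K-1}$, so $y\le1$ does activate it. While $q>1$, there is no truncation from below. Hence $E(y-q)\le0$ and $E(y-q)^2\ge pa^2$, and $(L-q)^2$ increases in expectation by at least $pa^2/n^2$ per step. So $q\le1$ occurs in expected time at most $L^2n^2/(pa^2)$, and then $G_{K-1}$ is active and the run has ended. Each run thus has expected length at most $Cn^2$, and
\[
E\tau\le EA_{K-1}+Cn^2(1+EA_{K-1}).
\]

In both cases, (\ref{Aj}) gives $E\tau\le C(1+B_n)^J$. After fewer than $n$ mergers only one cluster remains. As above, the noisy agent becomes its neighbor in expected time at most $Np^{-N}$, and stays within $1-b$ of it forever after. Hence $\cT_n\le Cn(1+B_n)^J$, which proves both claims. \hfill$\Box$

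\medskip
Next we give the construction, which shows that the strength $2/3$ cannot be exceeded. It needs no density, so it also covers the two-point noise $\xi=\pm\delta$.

\begin{thm}\label{lower}
Let $2/3<\delta\le1$, $L\ge5\delta$ and $\eta=(3\delta/2-1)/10$. Let $\xi$ be symmetric with $\delta-\eta\le|\xi|\le\delta$, and put $r=E|\xi|$. Initially, place $\lfloor2n/5\rfloor$ passive agents at each of the points $L/2\pm3r/2$, and all other agents at $L/2$. Then for all large $n$, with probability at least $1-e^{-cn}$, the three clusters remain more than $1$ apart at all times $t\le e^{cn}$.
\end{thm}
\begin{proof}
Write $R=|\xi|$, which is independent of the sign of $\xi$. Let $q=(q_1,q_2,q_3)$ be the opinions of the clusters and $m_1,m_2,m_3$ their sizes. Put $D_i=q_{i+1}-q_i$ and $e_i=D_i-3r/2$ for $i=1,2$. Define
\[
V(q)=\frac12(e_1^2+e_2^2)+\frac38E(R-q_1)_+^2+\frac38E(R-L+q_3)_+^2,
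\]
where the expectations are over $R$. This function is convex and has a Lipschitz gradient. It vanishes at the initial configuration, because $L\ge5\delta$. Let $v_0=\eta^2/4$. If $V(q)\le v_0$, then $|e_i|\le\eta$, and by Jensen's inequality $q_1,L-q_3\ge r-\eta$. Therefore
\begin{equation}\label{region}
|D_i-3\delta/2|\le5\eta/2,\qquad q_1\ge\delta-2\eta,\qquad L-q_3\ge\delta-2\eta.
\end{equation}
In particular $D_1,D_2>1$. It suffices to show that $V$ stays below $v_0$ for an exponentially long time.

We claim that while $V\le v_0$, the value $z$ is at one of five \emph{sites}:
\[
q_1,\qquad q_1+\frac{D_1}3+O(1/n),\qquad q_2,\qquad q_3-\frac{D_2}3+O(1/n),\qquad q_3.
\]
Moreover, each step follows the table below, in which $y-q_j$ is shown exactly when cluster $j$ is a neighbor of the noisy agent.
\[
\begin{array}{cc|ccc|c}
\text{site}&\text{sign}&y-q_1&y-q_2&y-q_3&\text{next site}\\\hline
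1&-&-R+(R-q_1)_+&&&1\\
1&+&R&R-D_1&&2\\
2&-&D_1/3-R&&&1\\
2&+&&R-2D_1/3&&3\\
3&-&D_1-R&-R&&2\\
3&+&&R&R-D_2&4\\
4&-&&2D_2/3-R&&3\\
4&+&&&R-D_2/3&5\\
5&-&&D_2-R&-R&4\\
5&+&&&R-(R-L+q_3)_+&5
\end{array}
\]
The entries for sites 2 and 4 hold up to $O(1/n)$.

To verify the claim, note that $z$ starts at site 3. By (\ref{region}), truncation occurs only in the first and last rows, and it moves $y$ by at most $2\eta$. When $z=q_j$, cluster $j$ is a neighbor of the noisy agent because $R\le1$. For the remaining pairs of a row and a cluster, consider the ideal values $R=\delta$, $D_1=D_2=3\delta/2$, without truncation. Then $|y-q_j|$ is $0$ or $\delta/2$ at the displayed entries, and at least $3\delta/2=1+10\eta$ at the blank ones. The actual distances differ from these by at most $8\eta+O(1/n)$. Since $\eta\le1/20$, the neighbor sets are as claimed for large $n$. If the noisy agent has one neighboring cluster, the two have the same neighbor set, so $z'$ equals the new opinion of that cluster. If it has two, then $z'$ is within $O(1/n)$ of their mean weighted by their sizes, which is site 2 or 4. This proves the claim.

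The site thus performs a simple random walk on $\{1,\ldots,5\}$ with holding at both ends. Its law converges geometrically to the uniform one, under which each row has probability $1/10$. In a step, cluster $j$ moves by its entry divided by $m_j+1$. The expected column sums are
\begin{align*}
\tfrac43e_1+E(R-q_1)_+&=-\tfrac43\,\partial_1V,\\
\tfrac53(e_2-e_1)&=-\tfrac53\,\partial_2V,\\
-\tfrac43e_2-E(R-L+q_3)_+&=-\tfrac43\,\partial_3V.
\end{align*}
Since $(m_1,m_2,m_3)=(2n/5,n/5,2n/5)+O(1)$, the mean displacement under the uniform law is $-n^{-1}Q\nabla V+O(n^{-2})$, where $Q=\mathrm{diag}(1/3,5/6,1/3)$.

Consider a block of a fixed number $H$ of steps, starting at any site with $V(q)\le v_0/2$. Within the block, $q$ and $V$ change by $O(H/n)$, so for large $n$ the table remains valid. The entries are Lipschitz in $q$, and the deviations of the law of the site from the uniform law are summable. Hence the expected displacement over the block is
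\[
-\frac HnQ\nabla V(q)+O(1/n)+O(H^2/n^2),
\]
with implied constants independent of $H$. By Taylor's formula, the change $\Delta V$ over the block satisfies
\[
E\Delta V\le-\frac H{3n}|\nabla V(q)|^2+\frac Cn+\frac{CH^2}{n^2}.
\]
By convexity and $V(q(0))=0$, we have $V(q)\le\sqrt3L|\nabla V(q)|$. So we can fix $H$ such that, for large $n$, $E\Delta V\le-1/n$ whenever $v_0/4\le V(q)\le v_0/2$.

Let $Y_k=nV(q(1+kH))$, so that $Y_0=0$, and let $\sigma$ be the first $k$ with $Y_k>nv_0/2$. Before $\sigma$, the increments of $Y$ are bounded in absolute value by a constant $C_1\ge1$. Put $\theta=C_1^{-2}$. If $k<\sigma$ and $Y_k\ge nv_0/4$, the conditional mean of $e^{\theta(Y_{k+1}-Y_k)}$ is at most $1-\theta+\theta^2C_1^2=1$. If $k<\sigma$ and $Y_k<nv_0/4$, then $e^{\theta Y_{k+1}}\le3e^{\theta nv_0/4}$. It follows that $Ee^{\theta Y_{\min\{k,\sigma\}}}\le1+3ke^{\theta nv_0/4}$, and by Markov's inequality
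\[
P\{\sigma\le k\}\le(1+3k)e^{-\theta nv_0/4}.
\]
Taking $k=\lceil e^{\theta nv_0/8}\rceil$ finishes the proof.
\end{proof}

\noindent{\it Proof of Theorem \ref{main}.}
(i) We verify (A) and (B). First let $\delta\le2/3$, take $b=1/3$, and let $[-v_1,v_2]$ be the convex hull of the support of $\xi$.

If $v_1+v_2\le1$, take $\gamma=(v_1+v_2)/4$. For $b\le u\le1-v_2$, we have $E\phi_\gamma(u+\xi)=u>0$. For $u>1-v_2\ge v_1$, we have $\phi_\gamma(u+\xi)>0$ for every outcome.

If $v_1+v_2>1$, every $\gamma<1/3$ satisfies (A). For $u\in[1/3,1]$ and $|v|\le2/3$,
\[
\phi_{1/3}(u+v)\ge\frac{3u-1}6+\frac34(1-u)v.
\]
Indeed, the right side is affine in $v$ with slope in $[0,1/2]$, equals $u+v$ at $v=-2/3$, and equals $1/3$ at $v=2/3$. It is therefore at most $\min\{u+v,1/3\}$. The inequality is strict for $-2/3<v<0$, and $\xi$ lies in this interval with positive probability. Hence $E\phi_{1/3}(u+\xi)>(3u-1)/6\ge0$. By continuity, this expectation has a positive minimum on $[1/3,1]$, so (B) holds for $\gamma$ slightly below $1/3$.

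Now let $\delta<1$ and let the density be even and nonincreasing on $[0,\infty)$. Take $b=\min\{1/3,1-\delta\}$. The law of $\xi$ is a mixture of uniform laws on intervals $[-v,v]$ with $0<v\le\delta$. For each of them and $0<u\le1$,
\[
E\big[(u+\xi)I_{u+\xi\le1}\big]=\frac{\min\{1,u+v\}^2-(u-v)^2}{4v}>0.
\]
So (B) holds for every $\gamma>0$, and (A) holds for small $\gamma$.

(ii) Apply Theorem \ref{lower} with $|\xi|$ uniform on $[\delta-\eta,\delta]$. This noise is admissible, and $P\{T>e^{cn}\}\ge1-e^{-cn}$ for the given initial state. The upper bound is the first claim of Theorem \ref{upper}. \hfill$\Box$

\section{Numerical Example}\label{example}
We evaluate the results at $\epsilon=0.21$, the confidence threshold used in the simulations of \cite{source}, in the original units. The statements below are consequences of the theorems for large $n$, and are not simulation outcomes. Here $2\epsilon/3=0.14$.

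Let the noise have a fair random sign and an absolute value uniform on $[0.174,0.18]$. Place $40\%$, $20\%$ and $40\%$ of the population at $0.2345$, $0.5$ and $0.7655$, with the noisy agent in the middle. This noise lies within the range of \cite{source}, and quasi-consensus is reached a.s. By Theorem \ref{lower}, however, the three clusters survive for $e^{cn}$ steps, except with exponentially small probability.

By Theorem \ref{main}(i), either of two changes makes the expected time polynomial from every initial state. One may weaken the same noise by the factor $3/4$, which brings its strength to $0.135$. One may also keep the strength $0.18$ and use the uniform law on $[-0.18,0.18]$.

\section{Discussion and Conclusions}\label{conclusions}
In this paper, we studied how long one noisy agent needs to synchronize an HK system. For $\epsilon<3/10$ and admissible noise, a polynomial bound on the expected time holds for all noise laws and initial states exactly up to the strength $2\epsilon/3$. The obstruction above this strength is not a lack of contact. In our construction the noisy agent meets every cluster in a positive fraction of the steps, and its average effect is to restore the gaps between them.

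Several questions remain open. We have not optimized the exponent $9\lceil1/\epsilon\rceil+1$, and our argument does not give an exponent independent of $\epsilon$. The upper bounds use a bounded density, in Lemmas \ref{default} and \ref{sparse}, so they do not cover noises with atoms. For $\epsilon\ge3/10$ our construction does not fit into the opinion interval, and the threshold there may be larger. Finally, we have not treated several controlled agents.

\appendix
\section{Appendix}
We keep the notation of the proof of Theorem \ref{upper}, with $\ell=0$.

\begin{lem}\label{sparse}
Consider a robust state with $0<s<1$ and $m\ge m_0$. Suppose that for some $v\in(1,2]$, the interval $[v-1,v+1]$ contains at most $d_0$ passive agents. Then the event $\mathcal E=\{1<y\le2,\ y=u+\xi\}$ has probability at most $C/m$.
\end{lem}
\begin{proof}
Put $\omega=(2d_0+3)/m$ and $U=(1,1+\omega]$. For $m_0$ large, $\omega<\min\{b,1/(d_0+2),p/(2\rho)\}$. On $\mathcal E$, the interval $(1,2]\subset[v-1,v+1]$ contains at most $d_0+1$ agents, including the noisy one. Each agent of $\cB$ then has at least $m$ neighbors, whose opinions sum to at most $s+2(d_0+1)$. So all of $\cB$ moves into $[0,\omega]$.

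Suppose first that $\mathcal E$ occurs and no passive agent moves into $U$. Since $s>0$, the set $\cB$ contains at least two clusters. Either a merger has just occurred, or these clusters now have the same passive neighbors. In the latter case they merge in the next step unless the noisy agent lands in $U$, because $z'\ge0$ prevents it from landing below $-1+b>\omega-1$. With probability at least $p-\rho\omega\ge p/2$, the next noise is negative and the agent misses $U$. By robustness, this part of $\mathcal E$ has probability at most $2n^{-3}/p\le C/m$.

It remains to bound the probability that $\mathcal E$ occurs and some passive agent $j$ moves into $U$. We have seen that $j\notin\cB$. If $x_j>2$, then all neighbors of $j$ lie above $1$, and all but at most $d_0+1$ of them lie above $2$. So $j$ moves above $1+1/(d_0+2)$ and misses $U$. This leaves the at most $d_0$ agents with $x_j\in(1,2]$.

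Such an agent is a neighbor of the noisy agent throughout $\mathcal E$. Its new opinion is $(S_j+y)/n_j$, where $S_j$ and $n_j=|\cN_j|$ do not depend on $y$. Let $\alpha$ and $\beta$ be the numbers of its neighbors in $\cB$ and above $2$, so that $n_j\le\alpha+\beta+d_0+1$. If it moves into $U$ for some $y\in(1,2]$, then
\[
0<\sum_{i\in\cN_j}(x_i-1)\le\omega n_j\le\frac{n_j}2.
\]
If $x_j\le v$, then $\beta\le d_0$. The sum is at most $s-\alpha+(d_0+1)+2\beta$, so $\alpha\le3d_0+2$. If $x_j>v$, then $\alpha\le d_0$. The sum is at least $\beta-\alpha$, so $\beta\le3\alpha+d_0+1\le4d_0+1$. In both cases $n_j\le6d_0+3$.

Agent $j$ therefore moves into $U$ only if $y$ lies in a fixed interval of length at most $(6d_0+3)\omega$. Summing over $j$ gives a probability of at most $\rho d_0(6d_0+3)\omega\le C/m$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HK} R. Hegselmann, U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artif. Soc. Soc. Simul.}, vol. 5, no. 3, 2002.
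\bibitem{Krause} U. Krause, A discrete nonlinear and non-autonomous model of consensus formation, in \emph{Communications in Difference Equations}, Gordon and Breach, pp. 227--236, 2000.
\bibitem{BBCN} A. Bhattacharyya, M. Braverman, B. Chazelle, H. L. Nguyen, On the convergence of the Hegselmann-Krause system, \emph{Proc. ITCS}, 2013. arXiv:1211.1909.
\bibitem{SCH} W. Su, G. Chen, Y. Hong, Noise leads to quasi-consensus of Hegselmann-Krause opinion dynamics, \emph{Automatica}, vol. 85, pp. 448--454, 2017.
\bibitem{SCY} W. Su, G. Chen, Y. Yu, Finite-time elimination of disagreement of opinion dynamics via covert noise, \emph{IET Control Theory Appl.}, vol. 12, pp. 563--570, 2018.
\bibitem{source} W. Su, X. Chen, Y. Yu, G. Chen, Noise-based control of opinion dynamics, arXiv:1806.03781, 2018.
\bibitem{CSDH} G. Chen, W. Su, S. Ding, Y. Hong, Heterogeneous Hegselmann-Krause dynamics with environment and communication noise, arXiv:1912.10753, 2019.
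\bibitem{SJYC} W. Su, M. Jiang, Y. Yu, G. Chen, Properties of quasi-synchronization time of high-dimensional Hegselmann-Krause dynamics, arXiv:2507.08900, 2025.
\bibitem{CTS} A. Carro, R. Toral, M. San Miguel, The role of noise and initial conditions in the asymptotic solution of a bounded confidence, continuous-opinion model, \emph{J. Stat. Phys.}, vol. 151, pp. 131--149, 2013.
\bibitem{Chen} G. Chen, Small noise may diversify collective motion in Vicsek model, \emph{IEEE Trans. Automat. Control}, vol. 62, pp. 636--651, 2017.
\bibitem{Hajek} B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, \emph{Adv. Appl. Probab.}, vol. 14, pp. 502--525, 1982.
\end{thebibliography}

\end{document}
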